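\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cp}{cap}
\newcommand{\MKE}{\mathrm{MKE}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\FPNP}{\mathrm{FP}^{\mathrm{NP}}}
\newcommand{\PNP}{\mathrm{P}^{\mathrm{NP}}}

\title{Mixed Kantian Equilibria at a Fixed Aspiration Level:\\ A Trichotomy for Two-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Istrate proved that it is NP-hard to decide whether a mixed Kantian equilibrium of a two-player symmetric game meets an aspiration level $r$ given in the input. We study what happens when both $r$ and the finite set of possible payoffs are fixed in advance. There are three cases. With two possible payoffs the problem is in P at every level. With three equally spaced payoffs it is NP-complete at infinitely many levels, but in P at all levels outside a closed nowhere dense set. With any other payoff set it is NP-complete at every rational level in some interval ending just below the largest payoff. We also determine the complexity of finding the equilibrium. Already for 0/1 payoffs, computing its value is $\FPNP$-complete, and deciding whether some equilibrium uses a given action is $\PNP$-complete.
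\end{abstract}

\section{Introduction}

People often judge a course of action by asking what would happen if everybody followed it. Roemer's \emph{Kantian equilibrium} \cite{roemer} turns this test into a solution concept: in a symmetric game, each agent adopts the strategy that pays best when it is adopted by all. If artificial agents are to reason in this way, they must be able to compute that strategy.

Istrate \cite{istrate} showed that randomization makes this difficult. His Theorem~2 states that, given a two-player symmetric game and a rational \emph{aspiration level} $r$, it is NP-hard to decide whether some common mixed action gives both players at least $r$. The proof takes the adjacency matrix of a graph as the payoff matrix. By the Motzkin--Straus theorem \cite{ms}, level $(k-1)/k$ can then be met exactly when the graph has a clique of size $k$.

In that argument the aspiration level has to move with the instance. At any fixed level, the same games are solved by looking for a clique of constant size. Yet an agent will often grade outcomes on a fixed, coarse scale, and have a fixed idea of what is good enough. We strengthen Istrate's theorem by answering three questions.

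\begin{itemize}
\item[1.] \textit{Does intractability survive when the possible payoffs and the aspiration level are both fixed?}

It does. For instance, when every outcome is a win, a draw or a loss, worth $1$, $0$ and $-1$, it is NP-complete to decide whether Kantian agents can break even.

\item[2.] \textit{For which sets of payoffs does this happen, and how common are the hard levels?}

Our main result, Theorem~\ref{main}, covers every finite set of rational payoffs. Assuming $\mathrm{P}\ne\mathrm{NP}$, \textbf{the set of NP-complete levels is empty for two payoffs, infinite but nowhere dense for three equally spaced payoffs, and contains all rationals of an interval in every other case.} In particular, the payoff sets $\{0,1\}$, $\{0,1,2\}$ and $\{0,1,3\}$ behave in three different ways.

The theorem does not settle every individual level. For the remaining ones we have a combinatorial criterion for membership in P (Theorem~\ref{criterion}), whose negative half assumes $\mathrm{FPT}\ne\mathrm{W}[1]$.

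\item[3.] \textit{How hard is it to find the equilibrium, as opposed to testing one level?}

For two-player symmetric games with 0/1 payoffs, computing the equilibrium payoff is $\FPNP$-complete, and deciding whether some equilibrium uses a given action is $\PNP$-complete (Theorem~\ref{search}). Unless $\mathrm{P}=\mathrm{NP}$, this payoff cannot be found with logarithmically many queries to an NP oracle, whereas the clique number can.
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects the basic tools. Section~\ref{sec:fixed} proves the trichotomy, one case at a time. It also shows that the tractability of two payoffs is lost with three or more players. Section~\ref{sec:search} deals with the third question.

\section{Related Work}
\label{sec:related}

Kantian optimization is developed in \cite{roemer}. Its complexity in normal form games was raised in \cite{istrate}, and learning in Markov games is considered in \cite{kantq}. Computing a mixed Kantian equilibrium of a two-player game amounts to maximizing a quadratic form on the simplex. Thus membership in NP, listed as open in \cite{istrate}, follows from Vavasis's theorem on quadratic programming \cite{vavasis}, and we claim no credit for it. The problem has a polynomial-time approximation scheme \cite{bdk,nesterov}. Finding a point that only satisfies the first-order conditions is CLS-complete \cite{gh}. Testing a level is a form of copositivity testing, which is hard in general \cite{mk} and has a combinatorial solution for symmetric matrices with entries $-1,0,1$ \cite{hp}. Our payoff matrices need not be symmetric, so the latter result does not conflict with the answer to Question~1.

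The closest structural results come from extremal multigraph theory. Brown, Erd\H{o}s and Simonovits \cite{bes} and Sidorenko \cite{sidorenko} analyzed the matrices that arise for edge multiplicity at most two. The tractability of two payoffs is essentially an algorithmic reading of their work, and we include a short proof. R\"odl and Sidorenko \cite{rs} showed that for multiplicity at least four the optimal values can accumulate from above; see also \cite{hlr}. Three equally spaced payoffs correspond to multiplicity four. We are not aware of earlier versions of our two main structural results: all limits of values are rational in that case (Theorem~\ref{rational}), while the limits fill an interval for every other set of at least three payoffs (Lemma~\ref{dense}).

Several techniques are borrowed. The use of root systems for such matrices goes back to \cite{cgss}. Tuning a spectral quantity by attaching leaves to a path is Shearer's idea \cite{shearer}, and the argument that sums of Cantor sets contain intervals is Hall's \cite{hall}. Section~\ref{sec:search} combines a weighted Motzkin--Straus argument, in the spirit of \cite{ghpr}, with an encoding of large numbers by fractions with small prime denominators, as in \cite{wojtczak}.

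\section{Preliminaries}
\label{sec:prelim}

Unless stated otherwise, a \emph{game} $G$ is a finite two-player symmetric game. It is given by a rational square matrix $A$, where $A_{ij}$ is the payoff of action $i$ against action $j$. We put $S=(A+A^T)/2$, and write $J$ and $\one$ for the all-ones matrix and vector. If both agents use the mixed action $x$, each receives $x^TSx$. A \emph{mixed Kantian equilibrium} (briefly, an equilibrium) is a probability vector maximizing this quantity. The maximum is the \emph{value} $\val(G)$. A \emph{subgame} is obtained by restricting both players to the same nonempty set of actions.

Let $\Pi\subset\Q$ be finite, with at least two elements. A \emph{$\Pi$-game} has all its payoffs in $\Pi$. Applying an increasing affine map to the payoffs and to the aspiration level changes nothing, so \textbf{we always assume $\min\Pi=0$ and $\max\Pi=1$.}

\begin{definition}
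A game is \emph{reduced} if all its proper subgames have smaller value. It is \emph{$r$-minimal} if its value is at least $r$, while all its proper subgames have value less than $r$.
\end{definition}

Every game has a reduced subgame of the same value. A game has value at least $r$ if and only if it has an $r$-minimal subgame, and $r$-minimal games are reduced. The next three lemmas are standard.

\begin{lemma}\label{reduced}
Let $G$ be reduced, with value $v$ and equilibrium $x$. Then:
\begin{itemize}
\item[(a)] $y^TSy<0$ whenever $y\ne0$ and $\one^Ty=0$. In particular, if payoffs are nonnegative, then $S_{ij}>0$ for $i\neq j$.
\item[(b)] $vJ-S$ is positive semidefinite.
\item[(c)] $(x,v)$ is the only solution of the linear system $Sx=v\one$, $\one^Tx=1$.
\end{itemize}
\end{lemma}
\begin{proof}
The vector $x$ has full support, so $Sx=v\one$ by the Lagrange conditions. If $\one^Ty=0$, then $(x+ty)^TS(x+ty)=v+t^2y^TSy$. If $y\ne0$ and $y^TSy\ge0$, we could move to the boundary of the simplex without loss, which is impossible. The second claim of (a) follows by taking $y=e_i-e_j$. For (b), write any $z$ as $(\one^Tz)x+y$ with $\one^Ty=0$. Then $z^T(vJ-S)z=-y^TSy\ge0$. For (c), another solution $(x',v')$ gives $y=x'-x$ with $\one^Ty=0$ and $y^TSy=0$, so $y=0$.
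\end{proof}

By (c), the value and at least one equilibrium of any game are rational, of polynomial bit length. This equilibrium is a certificate for $\val(G)\ge r$, which places that question in NP.

\begin{lemma}[cf.\ \cite{bdk,nesterov}]\label{sample}
If $G$ has payoffs in $[0,1]$ and $k\ge1$, some subgame with at most $k$ actions has value at least $\val(G)-1/k$.
\end{lemma}
\begin{proof}
Let $y$ be the empirical distribution of $k$ independent samples from an equilibrium $x$. The expectation of $y^TSy$ is $(1-\frac1k)\val(G)+\frac1k\sum_ix_iS_{ii}$.
\end{proof}

\begin{definition}
For a game with payoffs in $[0,1]$ and value less than $1$, the \emph{capacity} is
\[
\cp(G)=\frac1{1-\val(G)}=\frac1{\min_x x^T(J-S)x}\ \ge 1 .
\]
The \emph{sum} $G_1\oplus G_2$ is played on the disjoint union of the two action sets. It has $G_1$ and $G_2$ as subgames, and pays $1$ to both players when they choose actions from different summands.
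\end{definition}

\begin{lemma}\label{sum}
$\cp(G_1\oplus G_2)=\cp(G_1)+\cp(G_2)$. If the actions of $G$ are partitioned into subgames $G_1,G_2$, then $\cp(G)\le\cp(G_1)+\cp(G_2)$.
\end{lemma}
\begin{proof}
With $c_i=\cp(G_i)$, the minimum of $p^2/c_1+(1-p)^2/c_2$ is $1/(c_1+c_2)$, attained only at $p=c_1/(c_1+c_2)$. For the second claim, the payoffs of $G$ are at most those of $G_1\oplus G_2$.
\end{proof}

The \emph{unit game} has a single action, with payoff $0$. Its capacity is $1$. We will use two classical results.
\begin{itemize}
\item[-] \emph{The Motzkin--Straus theorem} \cite{ms}. If $A$ is the adjacency matrix of a graph with clique number $\omega$, the maximum of $x^TAx$ over probability vectors is $1-1/\omega$.
\item[-] \emph{Witt's theorem} (see \cite[Chapter 4]{cs}). Finitely many vectors in Euclidean space, with integer inner products and squared lengths at most $2$, generate an orthogonal sum of lattices of types $\Z$, $\mathsf A_n$, $\mathsf D_n$, $\mathsf E_6$, $\mathsf E_7$, $\mathsf E_8$. Here $\mathsf A_n$ consists of the vectors of $\Z^{n+1}$ with sum zero, and $\mathsf D_n$ of the vectors of $\Z^n$ with even sum. The determinants of $\Z,\mathsf D_n,\mathsf E_6,\mathsf E_7,\mathsf E_8$ are $1,4,3,2,1$.
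\end{itemize}

\section{Mixed Kantian Equilibria at a Fixed Aspiration Level}
\label{sec:fixed}

For a fixed payoff set $\Pi$ and a fixed $r\in\Q$, let $\MKE(\Pi,r)$ be the following problem.
\begin{itemize}
\item[] INPUT: A $\Pi$-game $G$.
\item[] TO DECIDE: Is $\val(G)\ge r$?
\end{itemize}

\begin{theorem}\label{main}
Let $\Pi\subset\Q$ be finite, with $\min\Pi=0$ and $\max\Pi=1$.
\begin{itemize}
\item[(a)] If $\Pi=\{0,1\}$, then $\MKE(\Pi,r)$ is in P for every rational $r$.
\item[(b)] If $\Pi=\{0,\frac12,1\}$, then $\MKE(\Pi,\frac{k-1}k)$ is NP-complete for every integer $k\ge2$. On the other hand, $\MKE(\Pi,r)$ is in P for every rational $r$ outside a closed, countable (hence nowhere dense) subset of $[0,1]$.
\item[(c)] For every other $\Pi$ there is $r_0<1$ such that $\MKE(\Pi,r)$ is NP-complete for every rational $r\in[r_0,1)$.
\end{itemize}
\end{theorem}

We have already seen that all these problems are in NP.

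\subsection{The Role of Minimal Games}

A large $r$-minimal game can be used to test for a large clique.

\begin{lemma}\label{substitute}
Given an $r$-minimal $\Pi$-game $G$ with $n$ actions and a nonempty graph $H$, one can construct in polynomial time a $\Pi$-game whose value is at least $r$ if and only if $H$ has a clique of size $n$.
\end{lemma}
\begin{proof}
The actions are the pairs $(i,u)$, with $i$ an action of $G$ and $u$ a vertex of $H$. The payoff of $(i,u)$ against $(j,w)$ is $A_{ij}$ if $(i,u)=(j,w)$, or if $i\ne j$ and $uw$ is an edge. Otherwise it is $0$.

A clique of size $n$ yields a copy of $G$. Conversely, take a reduced subgame of value at least $r$. By Lemma~\ref{reduced}(a), any two of its actions have different first coordinates and adjacent second coordinates. It is therefore a copy of a subgame of $G$. By minimality it has $n$ actions, and their second coordinates form a clique.
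\end{proof}

\begin{theorem}\label{criterion}
If the $r$-minimal $\Pi$-games have a bounded number of actions, then $\MKE(\Pi,r)$ is in P. Otherwise it is not in P, unless $\mathrm{FPT}=\mathrm{W}[1]$.
\end{theorem}
\begin{proof}
In the first case it suffices to inspect all subgames of bounded size. In the second, let $(H,k)$ be an instance of CLIQUE, which is W[1]-complete with parameter $k$ \cite{df}. Values are computable, so exhaustive search finds an $r$-minimal $\Pi$-game with $n\ge k$ actions, in time depending only on $k$. Add to $H$ a set of $n-k$ vertices adjacent to all other vertices, and apply Lemma~\ref{substitute}. A polynomial algorithm for $\MKE(\Pi,r)$ would now make CLIQUE fixed-parameter tractable.
\end{proof}

\subsection{Two Payoffs}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
We bound the size of an $r$-minimal $\{0,1\}$-game $G$ with at least two actions. Minimality forces $A_{ii}=0$ for all $i$. Hence $x^T(J-S)x\ge\|x\|^2$ on the simplex, and $r\le\val(G)<1$. Splitting off one action in Lemma~\ref{sum} gives $\cp(G)\le b:=\lceil 1/(1-r)\rceil+1$.

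By Lemma~\ref{reduced}, the matrix $2(J-S)$ is positive definite, with diagonal entries $2$ and all other entries in $\{0,1\}$. So it is the Gram matrix of linearly independent vectors $\rho_i$. Pairwise orthogonal $\rho_i$ correspond to a sum of unit games, so there are at most $b$ of them.

Apply Witt's theorem. All squared lengths in the lattice are even, so no summand is $\Z$ and each $\rho_i$ lies in a single summand. Each summand contains some $\rho_i$, so there are at most $b$ summands. Those of type $\mathsf E$ contain at most $8b$ of the $\rho_i$. In suitable coordinates every other $\rho_i$ has the form $\pm e_s\pm e_t$, and we regard it as an edge $st$ of a multigraph.

Matchings in this multigraph have size at most $b$, so it has a vertex cover $X$ with $|X|\le2b$. Let $Y$ be the set of vertices outside $X$ of degree at least two. The number of edges inside $X\cup Y$ is at least $2|Y|$ and, by linear independence, at most $|X|+|Y|$. Thus $|Y|\le|X|$, and there are at most $4b$ such edges. Each remaining edge is $\pm e_s\pm e_t$ with $s\in X$ and with $t\notin X$ of degree one. Group these edges according to $s$ and the sign of $e_s$, and make every other action a group by itself. This gives at most $16b$ groups, and for $i\ne j$ the entry $S_{ij}$ depends only on the groups of $i$ and $j$.

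Suppose there were $r$-minimal games of strictly increasing sizes. Infinitely many of them would have the same number of groups and the same entries within and between groups. Along a further subsequence the size of each group would be nondecreasing. The matrix $S$ of one game would then be a proper principal submatrix of that of a later one, contradicting minimality. Theorem~\ref{criterion} completes the proof.
\end{proof}

\subsection{Three Equally Spaced Payoffs}

In this subsection $\Pi=\{0,\frac12,1\}$. There are now arbitrarily large minimal games.

\begin{example}\label{cycle}
For $n\ge3$ let $Z_n$ have the residues modulo $n$ as actions, with $A_{ii}=0$, $A_{i,i+1}=1$, and all other payoffs $\frac12$. For a probability vector $x$,
\[
x^TSx=\frac12-\frac12\sum_i x_i^2+\frac12\sum_i x_ix_{i+1}=\frac12-\frac14\sum_i(x_i-x_{i+1})^2 .
\]
The value is $\frac12$, and only the uniform distribution attains it. So $Z_n$ is reduced, with capacity $2$.
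\end{example}

By Lemma~\ref{sum}, the sum of $Z_n$ and $k-2$ unit games has capacity $k$, and its proper subgames have smaller capacity. We thus have explicit $\frac{k-1}k$-minimal games of every size greater than $k$. Lemma~\ref{substitute} now proves the hardness claim of Theorem~\ref{main}(b). The case $k=2$, rescaled, is the win/draw/loss problem of the Introduction.

The tractability claim comes from an arithmetic property of the values.

\begin{theorem}\label{rational}
Every limit of values of $\{0,\frac12,1\}$-games is a rational number.
\end{theorem}

The proof needs a fact about infinite families of short vectors.

\begin{lemma}\label{roots}
Let $\rho_1,\rho_2,\dots$ be vectors in a real Hilbert space, with integer inner products and $\|\rho_i\|^2\le2$. Let $\pi$ be the orthogonal projection onto their closed span. If $f$ and $f'$ have integer inner products with all $\rho_i$, then $\ip{\pi f}{\pi f'}\in\Q$.
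\end{lemma}
\begin{proof}
By polarization we may assume $f=f'$. Fix a positive integer $\beta\ge\|f\|^2$. Let $f_n$ be the projection of $f$ onto the span of $\rho_1,\dots,\rho_n$, so that $\|f_n\|^2\to\|\pi f\|^2$. Decompose the lattice generated by $\rho_1,\dots,\rho_n$ by Witt's theorem. Each component of $f_n$ lies in the dual lattice of the corresponding summand. A nonzero component has a nonzero integer inner product with a vector of squared length at most $2$, so its own squared length is at least $\frac12$. There are therefore at most $2\beta$ nonzero components.

If a summand is not of type $\mathsf A$, its determinant divides $12$, so squared lengths in its dual lie in $\frac1{12}\Z$. A vector in the dual of $\mathsf A_{N-1}$ is the projection of some $w\in\Z^N$ onto $\one^\perp$. Adding a multiple of $\one$ to $w$, we may assume that $j=|\one^Tw|\le N/2$. The squared length of the projection is $\|w\|^2-j^2/N\ge j/2$, so $j\le2\beta$ for a component of $f_n$. Hence all components have squared length in
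\[
X=[0,\beta]\cap\Big(\tfrac1{12}\Z\ \cup\ \{i-j^2/N:\ i,j,N\in\Z,\ 0\le j\le2\beta,\ N\ge1\}\Big).
\]
The accumulation points of $X$ are integers, so $X$ is a compact set of rationals containing $0$. The sum of $2\beta$ copies of $X$ is again a compact set of rationals. It contains every $\|f_n\|^2$, and hence their limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rational}]
Let $v<1$ be a limit of values, and put $W=1/(1-v)$. We use strong induction on $\lfloor W\rfloor$. Choose reduced games $G_n$ with $\val(G_n)\to v$. There are finitely many $\Pi$-games of each size, all with rational values, so we may assume that the sizes tend to infinity.

\emph{A limit game.} Number the actions of $G_n$ by listing first those of the subgames given by Lemma~\ref{sample} for $k=1,2,\dots$, skipping repetitions. Then the first $k^2$ actions (or all of them, if there are fewer) form a subgame of value at least $\val(G_n)-1/k$. Pass to a subsequence along which each payoff $A_{ij}$ is eventually constant. This defines a game on the positive integers, whose symmetrized matrix we call $S$. Each of its finite subgames is a subgame of $G_n$ for all large $n$. So the supremum of the values of its finite subgames is $v$. By Lemma~\ref{reduced}(b), all finite principal submatrices of $vJ-S$ are positive semidefinite.

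Consequently there are vectors $p_1,p_2,\dots$ in a real Hilbert space with $\ip{p_i}{p_j}=4v-4S_{ij}$. For every finitely supported probability vector $x$,
\begin{equation}\label{norm}
\Big\|\sum_i x_ip_i\Big\|^2=4\,(v-x^TSx).
\end{equation}
In particular, $0$ is in the closed convex hull of the $p_i$.

Let $K$ be the weak closure of $\{p_1,p_2,\dots\}$. It is bounded, hence weakly compact. The inner product is weakly continuous in each argument separately, and $4S_{ij}\in\{0,1,2,3,4\}$. Passing to the closure in one argument and then in the other, we get
\[
\ip yz=4v-h(y,z)\quad\text{with } h(y,z)\in\{0,1,2,3,4\},\qquad\text{for all } y,z\in K .
\]
Since $v<1$, we have $h(z,z)\le3$. There are two cases.

\emph{Case 1: $h(z,z)\le2$ for all $z\in K$.} For $z\in K$, the set $\{y\in K:h(y,z)=h(z,z)\}$ contains $z$ and is weakly open in $K$. Each of its points satisfies $\|y-z\|^2=h(z,z)-h(y,y)\le2$. By compactness there are $z_1,\dots,z_c\in K$ such that every $p_i$ can be written as
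\[
p_i=z_{s(i)}+\rho_i,\qquad\|\rho_i\|^2\le2 .
\]
Each $\rho_i$ is a difference of two points of $K$. It therefore has integer inner products with all points of $K$ and with all $\rho_j$.

Let $\pi$ be the projection onto the closed span of the $\rho_i$, and put $q_s=z_s-\pi z_s$. By Lemma~\ref{roots}, the Gram matrix of $q_1,\dots,q_c$ is $4vJ-R$ for a rational symmetric matrix $R$. The continuous linear map $y\mapsto y-\pi y$ sends $p_i$ to $q_{s(i)}$. So $0$ is a convex combination $\sum_s\lambda_sq_s$, which gives $R\lambda=4v\one$. The linear system $R\lambda'=t\one$, $\one^T\lambda'=1$ has rational coefficients and a real solution, so it has a rational solution $(\lambda',t)$. Then $4v=\lambda^TR\lambda'=t$ is rational.

\emph{Case 2: $h(z,z)=3$ for some $z\in K$.} Let $V=\{i:h(p_i,z)=4\}$, and let $U$ be its complement. Write $W_U$ and $W_V$ for the suprema of the capacities of finite subgames inside $U$ and $V$, taken to be $0$ for an empty set. We claim that $W=4+W_V$.

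If $p=\sum x_ip_i$ is a finite convex combination supported in $U$, then $\ip pz\ge4v-3=\|z\|^2$. So $\|p\|^2\ge2\ip pz-\|z\|^2\ge4v-3$, and $x^TSx\le\frac34$ by \eqref{norm}. Thus $W_U\le4$, and Lemma~\ref{sum} gives $W\le4+W_V$.

For the converse, note that $\|z\|^2=4(\frac14-\frac1W)$, so $W\ge4$. Take a finite subgame inside $V$, of capacity $c$, and let $p=\sum x_ip_i$ for one of its equilibria $x$. Then $\|p\|^2=4(\frac1c-\frac1W)$ and $\ip pz=-4/W$. Hence
\[
0\le\tfrac14\|cp+4z\|^2=c+4-\frac{(c+4)^2}{W},
\]
so $W\ge c+4$. This proves the claim.

Now $W_V=W-4$ is either $0$ or a limit of capacities. It is rational by induction, and therefore so are $W$ and $v$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{main}(b)]
By Theorem~\ref{rational}, the closure of the set of values is countable. If $r$ is outside this closure, choose $k$ such that no value lies in $[r-1/k,r)$. By Lemma~\ref{sample}, every game of value at least $r$ has a subgame with at most $k$ actions and value at least $r-1/k$, hence at least $r$. So $r$-minimal games have at most $k$ actions, and Theorem~\ref{criterion} applies.
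\end{proof}

Example~\ref{cycle} also shows that Theorem~\ref{main}(a) is special to two players.

\begin{corollary}
For every fixed $n\ge3$, it is NP-hard to decide whether a symmetric $n$-player game with 0/1 payoffs has a common mixed action giving each player at least $4(n-1)!/n^n$.
\end{corollary}
\begin{proof}
The hard instances $G$ constructed above for level $\frac12$ have $S_{ii}=0$ and $4S_{ij}\in\{0,2,3\}$. Add $n-2$ new actions. For each pair $\{i,j\}$ of distinct old actions, consider the $n$-element set formed by $i$, $j$ and the new actions, and mark $4S_{ij}$ of its members. If the players choose exactly these $n$ actions, in any order, those who chose marked ones receive $1$. All other payoffs are $0$.

Suppose the new actions have probabilities $p_1,\dots,p_{n-2}$, and the old ones have total probability $q$ and conditional distribution $x$. Each player then expects $2(n-1)!\,p_1\cdots p_{n-2}\,q^2\,x^TSx$. By the inequality of arithmetic and geometric means, the maximum is $8(n-1)!\,\val(G)/n^n$.
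\end{proof}

\subsection{All Other Payoff Sets}

Now $\Pi$ contains a number $a\notin\{0,\frac12,1\}$. In contrast with Theorem~\ref{rational}, every large real number can be approximated by capacities, and efficiently so.

\begin{lemma}\label{dense}
There is $W_0\ge1$, depending only on $a$, with the following property. For each fixed $W\ge W_0$, given a rational $\tau\in[W_0,W]$ and a positive integer $n$ in unary, one can construct in polynomial time a $\{0,a,1\}$-game $F$ with $|\cp(F)-\tau|\le1/n$.
\end{lemma}

\begin{proof}
We build games whose limiting capacities form a Cantor set, and then take sums. All unnamed constants depend only on $a$ and $W$.

\emph{Step 1: three levels.} An off-diagonal entry of $S$ may be the average of any two members of $\{0,a,1\}$. Choose three such averages $\sigma<\sigma'<\sigma''$ as in the table, and define $\theta,\delta$ by $\sigma'=\sigma(1+\theta)$ and $\sigma''=\sigma(1+\theta+\delta)$.
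\begin{center}
\begin{tabular}{cccccc}
\toprule
range of $a$ & $\sigma$ & $\sigma'$ & $\sigma''$ & $\theta$ & $\delta$\\
\midrule
$(0,3/8]$ & $1/2$ & $(1+a)/2$ & $1$ & $a$ & $1-a$\\
$(3/8,1/2)$ & $a$ & $1/2$ & $(1+a)/2$ & $1/(2a)-1$ & $1/2$\\
$(1/2,2/3]$ & $1/2$ & $a$ & $(1+a)/2$ & $2a-1$ & $1-a$\\
$(2/3,1)$ & $a$ & $(1+a)/2$ & $1$ & $(1-a)/(2a)$ & $(1-a)/(2a)$\\
\bottomrule
\end{tabular}
\end{center}
In every row $0<\theta\le\frac38$, $0<\delta\le1-\theta$ and $\sigma'<1$.

\emph{Step 2: trees.} For a rooted tree $T$ with adjacency matrix $A_T$, put $M_T=I-\theta A_T$. When $M_T$ is positive definite, let $y_T=M_T^{-1}e_{\mathrm{root}}$. Let $g$ be the root coordinate of $y_T$, and $\mu$ the sum of its coordinates. A single vertex has $g=\mu=1$.

For $j\in\{0,1\}$, \emph{operation $j$} adds a new root, adjacent to the old root and to $j$ new leaves. Suppose $M_T$ is positive definite and $0\le g\le2$. The Schur complement at the new root is $1-\theta^2(g+j)\ge\frac{37}{64}$, so the new matrix is positive definite too. The new parameters are
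\begin{equation}\label{recursion}
g'=f_j(g):=\frac1{1-\theta^2(g+j)},\qquad \mu'=g'\,(1+\theta j+\theta\mu).
\end{equation}
Indeed, the new vector equals $g'$ at the new root, $\theta g'$ at a new leaf, and $\theta g'y_T$ on $T$.

The maps $f_0<f_1$ are increasing and send $[0,2]$ into $[1,\frac{64}{37}]$. Their derivatives satisfy $f_j'=\theta^2f_j^2\le(\frac{24}{37})^2<\frac12$. By induction, every tree built from a single vertex by these operations has $y_T\ge0$, $g\le2$ and $\mu\le7$. Let $g_0<g_1$ be the fixed points of $f_0$ and $f_1$ in $[0,2]$. Both lie in $(1,2)$.

Since $f_0(\frac54)<\frac54$, we have $g_0<\frac54$, and so $t:=\theta g_0<\frac12$. The fixed point equation reads $g_0=1+t^2$. With $\mu_0=g_0/(1-t)$ we obtain
\[
\delta g_0\le g_0-t=1-t+t^2<1,\qquad \delta\mu_0<2 .
\]
Iterating \eqref{recursion} with $j=0$ drives $(g,\mu)$ to $(g_0,\mu_0)$, uniformly on $[0,2]\times[0,7]$. This is because $f_0$ is a contraction and the coefficient $\theta g'$ of $\mu$ is at most $\frac{24}{37}$. Fix $\ell$ such that, from any starting point in this rectangle, $\ell$ iterations lead to
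\begin{equation}\label{slack}
\delta g<1,\qquad\delta\mu<2 .
\end{equation}
For a binary word $\alpha=\alpha_1\dots\alpha_k$, let $T_\alpha$ be obtained from a single vertex by operations $\alpha_k,\dots,\alpha_1$, followed by $\ell$ operations $0$. Its parameters satisfy \eqref{slack}.

\emph{Step 3: from trees to games.} Let $T=T_\alpha$. The game $F_{\alpha,N}$ has as actions the vertices of $T$, $N\ge1$ \emph{spare} actions, and one \emph{hub}. Its diagonal is zero. The entry of $S$ between two different non-hub actions is $\sigma'$ on the edges of $T$ and $\sigma$ otherwise. The entry between the hub and another action is $\sigma''$ for the root and $\sigma'$ otherwise.

Let a probability vector $x$ have parts $y$ on $T$, $u$ on the spare actions and $\eta$ on the hub. Expanding,
\[
\frac{x^TSx}{\sigma}=1+2\theta\eta-(1+2\theta)\eta^2+\big(2\eta\delta\,y_{\mathrm{root}}-y^TM_Ty\big)-\|u\|^2 .
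\]
The bracket is at most $\eta^2\delta^2g$, with equality at $y=\eta\delta y_T$. Put $D=1+2\theta-\delta^2g$. By \eqref{slack}, $\delta^2g<\delta\le1-\theta$, so $D>3\theta$. Maximizing $2\theta\eta-D\eta^2$ gives
\[
\val(F_{\alpha,N})\le v_\alpha:=\sigma\Big(1+\frac{\theta^2}{D}\Big)<\sigma'.
\]
Conversely, take $\eta=\theta/D<\frac13$ and $y=\eta\delta y_T\ge0$. These use total probability $\eta(1+\delta\mu)<1$. Spread the rest evenly over the spare actions. This shows that $\val(F_{\alpha,N})\ge v_\alpha-1/N$. Hence
\begin{equation}\label{approx}
\Big|\cp(F_{\alpha,N})-\frac1{1-v_\alpha}\Big|\le\frac1{N(1-\sigma')^2}.
\end{equation}

\emph{Step 4: a Cantor set.} Define
\[
\Phi(g)=\Big(1-\sigma-\frac{\sigma\theta^2}{1+2\theta-\delta^2g}\Big)^{-1},\qquad
\Psi_\alpha=\Phi\circ f_0^{\ell}\circ f_{\alpha_1}\circ\dots\circ f_{\alpha_k},
\]
where $f_0^\ell$ is the $\ell$-fold iterate. Then $1/(1-v_\alpha)=\Psi_\alpha(1)$. On $[0,1/\delta)$ the function $\Phi$ is finite, strictly increasing and greater than $1$. So each $\Psi_\alpha$ is a strictly increasing fractional linear map with no pole in $[0,2]$. By the derivative bound, $\Psi_\alpha([0,2])$ has length $O(2^{-k})$.

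Put $I_\alpha=\Psi_\alpha([g_0,g_1])$. Then $I_{\alpha0}$ and $I_{\alpha1}$ are subintervals of $I_\alpha$, containing its left and its right endpoint respectively. The derivative $\Psi_\alpha'(g)$ is either constant or proportional to $(g-\xi)^{-2}$ for some $\xi\notin[0,2]$. Since $[g_0,g_1]\subset(0,2)$, the ratio between its largest and smallest values on $[g_0,g_1]$ is bounded independently of $\alpha$. There is therefore $\gamma\in(0,1)$, depending only on $a$, such that
\[
|I_{\alpha0}|,\ |I_{\alpha1}|\ \ge\ \gamma\,|I_\alpha|\qquad\text{for all }\alpha .
\]

\emph{Step 5: sums.} Let $[c_0,c_1]$ be the interval of the empty word, so $1<c_0<c_1$. The intervals $[Bc_0,Bc_1]$, for integers $B\ge1+1/\gamma$, cover a half-line $[W_0,\infty)$. Given $\tau\in[W_0,W]$, choose such a $B$ with $\tau\in[Bc_0,Bc_1]$. Note that $B\le W$.

Starting from $B$ empty words, we extend words $\alpha^1,\dots,\alpha^B$ while keeping two properties: $\tau\in I_{\alpha^1}+\dots+I_{\alpha^B}$, and the shortest of these intervals is at least $\gamma$ times as long as the longest. Let $I_\alpha$ be a longest one, and let $Y$ be the sum of the others. Then $|Y|\ge(B-1)\gamma|I_\alpha|\ge|I_\alpha|$, so
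\[
I_\alpha+Y=(I_{\alpha0}+Y)\cup(I_{\alpha1}+Y).
\]
We can thus replace $\alpha$ by $\alpha0$ or $\alpha1$ and keep both properties. If we continue forever, some word grows without bound. By the second property all interval lengths then tend to zero, so all words grow without bound. Truncating, we find for every $k$ words of length $k$ with
\[
\Big|\tau-\sum_{i=1}^B\Psi_{\alpha^i}(1)\Big|=O(2^{-k}).
\]

Choose $k=O(\log (2n))$ so that this error is at most $1/(2n)$. There are only polynomially many tuples of at most $W$ words of length $k$, and their sums can be computed exactly. Exhaustive search therefore finds a tuple with error at most $1/(2n)$ in polynomial time. Output $F=\bigoplus_iF_{\alpha^i,N}$. By \eqref{approx} and Lemma~\ref{sum}, a suitable $N=O(n)$ gives $|\cp(F)-\tau|\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
Put $r_0=1-1/(W_0+2)$. Fix a rational $r\in[r_0,1)$ and let $W=1/(1-r)$. Let $(H,k)$ be an instance of CLIQUE with $1\le k\le|V(H)|$, and let $\omega$ be the clique number of $H$.

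Orient the edges of $H$ arbitrarily. Let $G_H$ pay $1$ to $u$ against $w$ if $u\to w$ is an arc, and $0$ otherwise. By the Motzkin--Straus theorem, $\val(G_H)=\frac12(1-\frac1\omega)$, so
\begin{equation}\label{oriented}
\cp(G_H)=2-\frac2{\omega+1}.
\end{equation}
The open interval from $W-2+\frac2{k+1}$ to $W-2+\frac2k$ is contained in $[W_0,W]$. Apply Lemma~\ref{dense} to its midpoint, with $n=2k(k+1)$. We obtain a game $F$ with $\cp(F)=W-2+\varepsilon$, where $\frac2{k+1}<\varepsilon<\frac2k$. Then
\[
\cp(F\oplus G_H)=W+\varepsilon-\frac2{\omega+1},
\]
which is at least $W$ exactly when $\omega\ge k$. So the $\Pi$-game $F\oplus G_H$ has value at least $r$ if and only if $H$ has a clique of size $k$.
\end{proof}

\section{Finding the Equilibrium in Games with 0/1 Payoffs}
\label{sec:search}

We return to two payoffs, and ask for the equilibrium itself. In the games of \cite{istrate} the value carries only logarithmically many bits, namely the clique number. General 0/1 games can carry polynomially many.

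Recall that $\FPNP$ and $\PNP$ are the classes of functions and languages computable in polynomial time with an NP oracle. A \emph{metric reduction} is a polynomial-time reduction that makes one call to the target function. We use three results of Krentel \cite{krentel}. The function returning the lexicographically largest satisfying assignment of a Boolean formula (or zero, if there is none) is $\FPNP$-complete under metric reductions. Deciding whether the last bit of that assignment is $1$ is $\PNP$-complete. Finally, if every function in $\FPNP$ can be computed in polynomial time with logarithmically many NP queries, then $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{search}
For two-player symmetric games with 0/1 payoffs:
\begin{itemize}
\item[(a)] Computing the value is $\FPNP$-complete under metric reductions. An exact mixed Kantian equilibrium can be computed in $\FPNP$, and computing one is $\FPNP$-hard.
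\item[(b)] Deciding whether a given action has positive probability in some mixed Kantian equilibrium is $\PNP$-complete.
\end{itemize}
The lower bounds hold even for games with a unique equilibrium. The upper bounds hold for arbitrary rational payoffs.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} The value $v$ is a rational of polynomial bit length, and testing a level is in NP. Binary search followed by continued fractions therefore finds $v$, and prefix search finds an equilibrium of polynomial length. Action $j$ is used by some equilibrium if and only if, for some set $U\ni j$, there is a probability vector $x$ supported in $U$ with $x_j>0$ and $(Sx)_i=v$ for all $i\in U$. For given $U$ this is decided by linear programming, so one more NP query suffices.

\emph{Small games with precise capacities.} Let $R_m$ be the game $G_H$ of \eqref{oriented} for the complete graph on $m$ vertices. It has capacity $2-\frac2{m+1}$, and $R_1$ is the unit game. Since $J-S=(I+J)/2$, its only equilibrium is uniform. By the proof of Lemma~\ref{sum}, any sum of such games has a unique equilibrium, with full support.

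Let $p_1,\dots,p_n$ be the first $n$ odd primes, $P=\prod p_i>2^n$ and $L=2\sum p_i$. Given an integer $0\le b<P$, choose $0\le m_i<p_i$ with $-2m_iP/p_i\equiv b\pmod{p_i}$. By the Chinese remainder theorem,
\[
\sum_i m_i\Big(2-\frac2{p_i}\Big)=\frac bP+d
\]
for an integer $d$, and clearly $0\le d\le L$. Take the sum of $m_i$ copies of $R_{p_i-1}$ for every $i$, and of $L-d$ unit games. This is a 0/1 game $F_b$, constructible in time polynomial in $n$, with
\[
\cp(F_b)=L+b/P>1 .
\]

\emph{Weighted cliques.} Let $H$ be a graph whose vertices $u$ carry integers $0\le b_u<P$, and put $c_u=L+b_u/P$. Build a game $G$ from disjoint copies of the games $F_{b_u}$. Between the copies for $u\ne w$, all payoffs are $1$ if $uw$ is an edge, and $0$ otherwise.

Suppose copy $u$ is given total probability $q_u$. The best choice inside each copy used is its unique equilibrium. With that choice,
\[
x^T(J-S)x=\sum_u\frac{q_u^2}{c_u}+2\sum_{\{u,w\}\notin E(H)}q_uq_w ,
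\]
where the last sum runs over unordered pairs of distinct vertices. If $u,w$ are not adjacent, this function is strictly concave in the direction $e_u-e_w$, because $1/c_u+1/c_w<2$. So every minimizer is supported on a clique. On a clique $Q$ the minimum is $1/\sum_{u\in Q}c_u$, attained only when $q_u$ is proportional to $c_u$. Thus $\cp(G)$ is the largest $c$-weight of a clique, and the equilibria correspond bijectively to the cliques of that weight.

\emph{The reduction.} Let $\varphi(z_1,\dots,z_n)$ be a formula with gates of fan-in at most two. We may assume that the all-zero assignment satisfies it, since adding this assignment does not change Krentel's function. Introduce a variable for each gate. Write down one constraint per gate, saying that the gate is evaluated correctly, one saying that the output is $1$, and one vacuous constraint on each $z_i$. Let $C$ be the number of constraints.

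The vertices of $H$ are the pairs formed by a constraint and a satisfying assignment of its (at most three) variables. Two vertices are adjacent if they belong to different constraints and agree on shared variables. Cliques have at most $C$ vertices, and those with $C$ vertices correspond bijectively to the satisfying assignments of $\varphi$. Let $u_i$ be the vertex of the $i$th vacuous constraint that sets $z_i=1$. Put $b_{u_i}=2^{n-i}$, and $b_u=0$ for all other vertices.

Since $\sum_ub_u/P<1\le L$, the unique heaviest clique is that of the lexicographically largest satisfying assignment $z^*$. So $G$ has a unique equilibrium, and
\[
\cp(G)=CL+\frac1P\sum_{i=1}^n2^{n-i}z_i^* .
\]
The assignment $z^*$ can be read from the value, and hence from the equilibrium. An action in the copy for $u_n$ is used if and only if $z_n^*=1$. This proves both lower bounds.
\end{proof}

\section{Conclusions}

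The intractability of mixed Kantian equilibria does not depend on a growing aspiration level or on finely graded payoffs. For two players, any three distinct rational payoffs make some fixed level NP-complete. Unless they are equally spaced, they do so for all rational levels in an interval. With two payoffs every fixed level is tractable, but finding the equilibrium exactly is as hard as it is for arbitrary payoffs.

Some questions remain. We have not identified all hard levels for $\{0,\frac12,1\}$, nor the best $r_0$ in Theorem~\ref{main}(c). Can one decide, given $\Pi$ and $r$, whether the $r$-minimal games have bounded size? And is $\MKE(\Pi,r)$ NP-complete whenever they do not?

\end{document}
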